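# A short proof of feasibility and convergence for offset-free constrained Model Predictive Control with Long Short-Term Memory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Schimperna and Magni on predictive control with Long Short-Term Memory models. The theorem concerns an incrementally stable network with a bounded output disturbance, small observer gains and a slowly varying set-point. It asserts constraint satisfaction, recursive feasibility, practical stability and, when the exogenous signals settle, convergence. The proof rests on one difference identity for the cell, uniform continuity of the cost and a limit superior argument. No closed-loop Lyapunov function is constructed. Three hypotheses that the original proof uses tacitly are made explicit: a unique steady-state target over a compact range of set-points, a set-point margin bounded away from zero, and observer and terminal weights with nonnegative entries. Examples show that the theorem fails without either of the last two.

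## I. Introduction

Guarantees for Model Predictive Control (MPC) usually start from the optimal input sequence, shifted by one step and completed with a terminal input [1]. This candidate tolerates small perturbations when the terminal set is a sublevel set of the terminal cost [2]. Output constraints can be protected against estimation errors by tightening them according to an observer error bound [3], and steady-state offset can be removed by estimating a disturbance along with the state [4]. Recent Lyapunov analyses of other schemes treat offset-free MPC under model mismatch [5] and MPC coupled with moving horizon estimation [6].

For Long Short-Term Memory (LSTM) models, an incremental stability condition, an observer and a stabilizing MPC were obtained in [7]. Schimperna and Magni [8] added output constraints, a disturbance estimate and time variant set-points. Their main result is [8, Theorem 3], and no proof other than theirs is known to the present author. That proof uses separate computations for the observer error and the observer correction, and the implicit function theorem for the target. It then builds a Lyapunov function centred at the unknown limiting target, bounds it in three cases, and expands its increment term by term.

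In this paper the theorem is proved for the same controller, with the same tightening and on the whole feasible set, by means of three observations.

1. The model and the observer are the same cell with different gate arguments, so one identity gives all the incremental estimates.
2. The observer correction and the motion of the target form a single perturbation of the parameter of a continuous cost. One modulus of continuity therefore replaces both the implicit function theorem and the expansion of the cost.
3. Practical stability follows from invariance of a bounded set. Convergence follows by examining the instants at which the optimal cost approaches its limit superior.

The gate estimates follow the technique of [7], [8], and the tightening argument is that of [3], [8]. The use of uniform continuity is borrowed from inherent robustness theory [2]. Subsequence arguments of a similar kind are familiar in the analysis of iterative methods, see for instance [9].

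Three hypotheses that [8] uses without listing them are stated here: uniqueness of the target on a compact set, a uniform set-point margin, and a sign condition on two weights. Remark 1 locates their use in [8].

Section II recalls the controller and Section III states the results. Section IV shows that the margin and the sign condition cannot be dropped, and Section V concludes. The proofs are collected in the Appendix and invoke no result from the works above. The main theorem needs only Appendices A–C.

### A. Notation

The 2-norm is $\|\cdot\|$, and $\|v\|_P^2=v^\top Pv$. Absolute values, minima and inequalities of vectors are taken entry by entry. The entrywise product is $\circ$, the vector of ones is $\mathbf 1$, and $M_{(j*)}$ is the $j$-th row of $M$. For a vector made of blocks, $\langle\cdot\rangle$ is the column of the block norms, for example $\langle(c,h)\rangle=[\|c\|\ \ \|h\|]^\top$.

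The following elementary facts hold for positive definite $P$ and $S$:

$$\|Mv\|\le\|MP^{-1/2}\|\,\|v\|_P, \tag{1}$$

$$A^\top PA-P=-S\ \Rightarrow\ \|Av\|_P\le\sqrt{1-\lambda_{min}(S)/\lambda_{max}(P)}\ \|v\|_P, \tag{2}$$

$$P\text{ has nonnegative entries and }0\le v\le v'\ \Rightarrow\ \|v\|_P\le\|v'\|_P. \tag{3}$$

### B. Definitions

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. As in [8], a system with state $\psi$ and input $e$ is *Input-to-State practically Stable* (ISpS) in an invariant set, about a point $\psi^\circ$, if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $c>0$ such that all trajectories in the set satisfy

$$\|\psi_k-\psi^\circ\|\le\beta(\|\psi_0-\psi^\circ\|,k)+\gamma\Big(\max_{j<k}\|e_j\|\Big)+c. \tag{4}$$

## II. Problem formulation and control algorithm

The scheme of [8] is recalled in normalized variables. The input must lie in $\mathcal U=\{u\in\mathbb R^m:\|u\|_\infty\le u_{max}\}$, with $u_{max}>0$. The output $y\in\mathbb R^p$ must satisfy $s(y)\ge0$, where

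$$s(y)=\min\{y_{max}-y,\ y-y_{min}\}.$$

Note that $s(y')\ge s(y)-|y-y'|$.

**Assumption 1.** $m=p$.

### A. Long Short-Term Memory model

The cell has state $x=(c,h)\in\mathbb R^{2n}$ and is updated by

$$c^+=\sigma(z_{\rm f})\circ c+\sigma(z_{\rm i})\circ\tanh z_{\rm c},\qquad h^+=\sigma(z_{\rm o})\circ\tanh c^+, \tag{5}$$

where $\sigma$ is the logistic function. The model $x^+=f(x,u)$ is (5) with $z_\star=W_\star u+U_\star h+b_\star$ for $\star\in\{\rm f,i,c,o\}$. Its output map is $g(x)=W_{\rm y}h+b_{\rm y}$. Set

$$\bar\sigma^\star=\sigma(\|[W_\star u_{max}\ \ U_\star\ \ b_\star]\|_\infty),\qquad\star\in\{\rm f,i,o\},$$

and define $\bar\sigma^{\rm c}$ in the same way with $\tanh$ in place of $\sigma$. Let

$$r=\frac{\bar\sigma^{\rm i}\bar\sigma^{\rm c}}{1-\bar\sigma^{\rm f}},\qquad\mathcal X_t=\{x:\|c\|_\infty\le t,\ \|h\|_\infty\le1\}.$$

The three comparison matrices of [8] share one pattern. For scalars $\varphi_{\rm f},\varphi_{\rm o},t$ and four row vectors $v_\star$ of equal length, put

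$$G(\varphi_{\rm f},\varphi_{\rm o},t;v_\star)=\begin{bmatrix}\ell\\ \varphi_{\rm o}\ell+\frac14\tanh(t)\,v_{\rm o}\end{bmatrix},\qquad \ell=[\varphi_{\rm f}\ 0\cdots0]+\tfrac t4v_{\rm f}+\bar\sigma^{\rm i}v_{\rm c}+\tfrac14\bar\sigma^{\rm c}v_{\rm i}. \tag{6}$$

Let $A(t)=G(\bar\sigma^{\rm f},\bar\sigma^{\rm o},t;[0\ \ \|U_\star\|])$ and $A_\delta=A(r)$.

**Assumption 2.** The spectral radius satisfies $\rho(A_\delta)<1$.

### B. State and disturbance observer

The nominal plant has state $\chi=(c,h,d)$ and obeys

$$x_{k+1}=f(x_k,u_k),\qquad d_{k+1}=d_k+w_k,\qquad y_k=g(x_k)+d_k, \tag{7}$$

with $d_k\in\mathcal D=\{d:\|d\|_\infty\le d_{max}\}$ and $\|w_k\|\le w_{max}$ for all $k$.

The observer has state $\hat\chi=(\hat c,\hat h,\hat d)$ and output $\hat y=g(\hat x)+\hat d$. It applies (5) to $\hat x=(\hat c,\hat h)$ with

$$z_\star=W_\star u+U_\star\hat h+b_\star+L_\star(y-\hat y),\qquad L_{\rm c}=0.$$

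It also sets $\hat d^+=\mathrm{sat}(\hat d+L_{\rm d}(y-\hat y))$, where sat is the projection onto $\mathcal D$. The estimation error and the observer correction are

$$e=(e_c,e_h,e_d)=\chi-\hat\chi,\qquad\nu=\hat\chi^+-(f(\hat x,u),\hat d).$$

For $\star\in\{\rm f,i,o\}$ let

$$\hat\sigma^\star=\sigma(\|[W_\star u_{max},\ U_\star-L_\star W_{\rm y},\ b_\star,\ L_\star W_{\rm y},\ 2L_\star d_{max}]\|_\infty).$$

Define $\hat r=\hat\sigma^{\rm i}\bar\sigma^{\rm c}/(1-\hat\sigma^{\rm f})$, $\hat{\mathcal I}=\mathcal X_{\hat r}\times\mathcal D$ and the $3\times3$ matrices

$$A_{\rm d}=\begin{bmatrix}G(\hat\sigma^{\rm f},\hat\sigma^{\rm o},r;[0\ \ \|U_\star-L_\star W_{\rm y}\|\ \ \|L_\star\|])\\ 0\quad\|L_{\rm d}W_{\rm y}\|\quad\|I-L_{\rm d}\|\end{bmatrix},\qquad L=\begin{bmatrix}G(0,\bar\sigma^{\rm o},\hat r;[0\ \ \|L_\star W_{\rm y}\|\ \ \|L_\star\|])\\ 0\quad\|L_{\rm d}W_{\rm y}\|\quad\|L_{\rm d}\|\end{bmatrix}.$$

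**Assumption 3.** $\rho(A_{\rm d})<1$.

**Lemma 1.** Let $u\in\mathcal U$.

(a) For $t\ge r$ the set $\mathcal X_t$ is invariant for the model. If $x\in\mathcal X_t$ and $\|h'\|_\infty\le1$, then

$$\langle f(x,u)-f(x',u)\rangle\le A(t)\langle x-x'\rangle.$$

(b) One has $\hat r\ge r$. For the plant (7), if $x\in\mathcal X_r$ and $\hat\chi\in\hat{\mathcal I}$, then $\hat\chi^+\in\hat{\mathcal I}$ and

$$\langle e^+\rangle\le A_{\rm d}\langle e\rangle+[0\ \ 0\ \ \|w\|]^\top,\qquad\langle\nu\rangle\le L\langle e\rangle.$$

*Proof:* See Appendix A.

Given a positive definite $Q_{\rm o}$, let $P_{\rm o}$ solve $A_{\rm d}^\top P_{\rm o}A_{\rm d}-P_{\rm o}=-Q_{\rm o}$, and let $\rho_{\rm o}<1$ be the corresponding factor in (2). Define

$$V_{\rm o}(e)=\|\langle e\rangle\|_{P_{\rm o}},\qquad\bar w=\sqrt{P_{{\rm o}(33)}}\,w_{max},$$

$$L_{max}=\|LP_{\rm o}^{-1/2}\|,\qquad c_{{\rm o}(j)}=\big\|[0\ \ \|W_{{\rm y}(j*)}\|\ \ 1]P_{\rm o}^{-1/2}\big\|.$$

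### C. Reference calculator

The target $(\bar x,\bar u)$ associated with the set-point $y^0$ and the estimate $\hat d$ solves

$$\bar x=f(\bar x,\bar u),\qquad y^0=g(\bar x)+\hat d. \tag{8}$$

**Assumption 4.** The set-point stays in a compact set $\mathcal Y^0$ and converges to $y^0_\infty$. For each $(y^0,\hat d)\in\mathcal Y^0\times\mathcal D$, system (8) has exactly one solution with $\bar u\in\mathcal U$, and its Jacobian with respect to $(\bar x,\bar u)$ is invertible there.

The Jacobian condition will serve only to exclude degenerate networks. It forces $W_{\rm y}$ to have full row rank. It also forces $\bar\sigma^{\rm c}>0$, and hence $r>0$, since otherwise $\bar x=0$ and $\partial f/\partial u=0$ at the target.

### D. Robust MPC formulation

Fix a horizon $N\ge1$. Given a positive definite $Q_{\rm s}$, let $P_{\rm s}$ solve $A_\delta^\top P_{\rm s}A_\delta-P_{\rm s}=-Q_{\rm s}$, and let $\rho_{\rm s}$ be the factor in (2). Put

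$$c_{\rm s,u}=\sqrt{\lambda_{max}(P_{\rm s})},\qquad c_{{\rm s}(j)}=\big\|[0\ \ \|W_{{\rm y}(j*)}\|]P_{\rm s}^{-1/2}\big\|.$$

Predictions start in $\mathcal X_{\hat r}$, which can be larger than $\mathcal X_r$. The next lemma allows for this enlargement, which is not discussed in [8].

**Lemma 2.** Under Assumption 2 there is $t_0>r$ such that any two model trajectories starting in $\mathcal X_{t_0}$, with the same inputs in $\mathcal U$, satisfy

$$|g(x_i)-g(x_i')|\le\rho_{\rm s}^ic_{\rm s,u}\|x_0-x_0'\|\,c_{\rm s},\qquad0\le i<N.$$

*Proof:* See Appendix B.

The controller propagates the error bound $\hat e_{k+1}=\rho_{\rm o}\hat e_k+\bar w$, which tends monotonically to $\bar e_\infty=\bar w/(1-\rho_{\rm o})$. Hence $\tilde e_k=\max\{\hat e_k,\bar e_\infty\}$ is nonincreasing. The tightening is given by the nondecreasing affine functions

$$\tau_0(\hat e)=d_{max}\mathbf 1+\hat e\,c_{\rm o},\qquad\tau_{i+1}(\hat e)=\tau_i(\rho_{\rm o}\hat e+\bar w)+\rho_{\rm s}^ic_{\rm s,u}L_{max}\hat e\,c_{\rm s}. \tag{9}$$

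In the notation of [8], $\tau_i(\hat e)=d_{max}\mathbf 1+a_i\hat e+b_i$.

Let $Q,R,P_{\rm f}$ be positive definite, with $A_\delta^\top P_{\rm f}A_\delta-P_{\rm f}\prec-qI$ and $q=\lambda_{max}(Q)$. Write $V_{\rm f}(x,\bar x)=\|\langle x-\bar x\rangle\|_{P_{\rm f}}$, and define $c_{\rm f}$ like $c_{\rm s}$ with $P_{\rm f}$ in place of $P_{\rm s}$. All entries of $c_{\rm o}$, $c_{\rm s}$ and $c_{\rm f}$ are positive.

For a parameter $\theta=(\hat x,\hat d,y^0)$ and a sequence $\mathbf u\in\mathcal U^N$, let $x_0=\hat x$ and $x_{i+1}=f(x_i,u_i)$. With $(\bar x,\bar u)$ given by (8), set

$$T(\theta,\mathbf u)=V_{\rm f}(x_N,\bar x),\qquad J(\theta,\mathbf u)=\sum_{i=0}^{N-1}\big(\|x_i-\bar x\|_Q^2+\|u_i-\bar u\|_R^2\big)+T(\theta,\mathbf u)^2.$$

*Definition (FHOCP):* The Finite Horizon Optimal Control Problem at time $k$ is

$$J_k=\min_{\mathbf u\in\mathcal U^N}J(\theta_k,\mathbf u)\quad\text{s.t.}\quad s(g(x_i))\ge\tau_i(\hat e_k)\ \ (0\le i<N),\qquad T(\theta_k,\mathbf u)\le\alpha_k,$$

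where

$$\alpha_k=\min_j\ \big(s(y_k^0)-d_{max}\mathbf 1-\tau_N(\tilde e_k)\big)_{(j)}\big/c_{{\rm f}(j)}. \tag{10}$$

By compactness, a minimizer exists whenever the constraints can be met. The applied input $u_k$ is the first element of any minimizer.

## III. Stability and offset-free results

### A. Recursive feasibility and stability analysis

**Assumption 5.** There is $\underline\alpha>0$ such that $\alpha_k\ge\underline\alpha$ for all $k$.

**Assumption 6.** The entries of $P_{\rm o}$ and $P_{\rm f}$ are nonnegative.

**Remark 1.** The hypotheses differ from the printed ones of [8] in three places, each of which is used in the proof given there.

- Uniqueness of the target is asserted in [8, Remark 6]. The set $\mathcal Y^0$ is called bounded, but the proof of [8, Lemma 4] takes a maximum over it.
- Only $\alpha_k>0$ is assumed in [8], but its feasibility proof needs fixed thresholds to be dominated by a multiple of $\alpha_{k+1}$ for all $k$. Since $\alpha_k$ converges, Assumption 5 merely extends the strict inequality to the limit.
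- Implication (3) is applied in [8] to $P_{\rm s}$, $P_{\rm o}$ and $P_{\rm f}$. Here it is needed only for the last two. Assumption 6 is automatic when these solve Lyapunov equations with a diagonal $S$, because $P=\sum_k(A^k)^\top SA^k$ and $A$ has nonnegative entries.

Two misprints have also been corrected. The last term of $A_{\delta(12)}$ contains $U_{\rm i}$, as in [7]. The constant printed as $c_{\rm o,s}$ in the tightening is $c_{\rm s}$. □

The nominal closed loop has state $\psi=(x,\hat\chi,\hat e)$ and feasible set

$$\mathcal X^{MPC}=\{(\psi,d,y^0):\ x\in\mathcal X_r,\ \hat\chi\in\hat{\mathcal I},\ d\in\mathcal D,\ y^0\in\mathcal Y^0,\ V_{\rm o}(e)\le\hat e,\ \text{the FHOCP is feasible}\}.$$

**Theorem 1** ([8, Theorem 3], with the hypotheses of Remark 1). Let Assumptions 1–6 hold. There are $\bar L_{max},\bar L_{\rm d},\Delta y^0_{max}>0$ such that, if $L_{max}\le\bar L_{max}$, $\|L_{\rm d}\|\le\bar L_{\rm d}$ and $\|y^0_{k+1}-y^0_k\|\le\Delta y^0_{max}$ for all $k$, then the closed loop with the plant (7) has the following properties.

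1. The input and output constraints hold on $\mathcal X^{MPC}$.
2. If $(\psi_k,d_k,y_k^0)\in\mathcal X^{MPC}$, then $(\psi_{k+1},d_{k+1},y^0_{k+1})\in\mathcal X^{MPC}$.
3. The closed loop is ISpS in $\mathcal X^{MPC}$ with respect to $e=\chi-\hat\chi$.
4. If $d_k\to\bar d_\infty$, every trajectory starting in $\mathcal X^{MPC}$ satisfies $\psi_k\to(\bar x_\infty,\bar x_\infty,\bar d_\infty,\bar e_\infty)$, where $\bar x_\infty$ is the target state for $(y^0_\infty,\bar d_\infty)$.

More precisely, properties 1–4 hold as soon as

$$\|L\|\le\varepsilon\qquad\text{and}\qquad\|y^0_{k+1}-y^0_k\|\le\varepsilon\ \text{ for all }k, \tag{11}$$

where $\varepsilon>0$ depends only on the model, $\mathcal U,\mathcal D,\mathcal Y^0,N,Q,R,Q_{\rm s},P_{\rm f}$ and $\underline\alpha$.

*Proof:* See Appendix C.

Two features of this statement are shared with [8]. The threshold $\bar L_{max}$ produced by the proof depends on the observer, here through $P_{\rm o}$ and there through $\hat e_k$. Also, the constant $c$ in (4) need not be small: the corresponding constant in [8] is at least the bound of its Lyapunov function over the whole feasible set. The next result improves both points and is not needed for Theorem 1.

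**Proposition 1.** Let Assumptions 1–6 hold.

(a) For fixed $Q_{\rm o}$ and $\underline\alpha$, the three thresholds can be chosen independently of the observer gains.

(b) Let $\zeta_k=(\hat x_k-\bar x_k,\hat e_k-\bar e_\infty)$. Under (11) there are $C>0$, $\lambda\in(0,1)$ and $\gamma\in\mathcal K_\infty$ such that the nominal closed loop satisfies, in $\mathcal X^{MPC}$,

$$\|\zeta_k\|\le C\lambda^k\|\zeta_0\|+\gamma\Big(\max_{j<k}\|e_j\|\Big)+\gamma\Big(\max_{j<k}\|y^0_{j+1}-y^0_j\|\Big).$$

*Proof:* See Appendix D.

### B. Offset-free result

The same argument covers a plant that differs from (7). As in [4] and [8, Theorem 4], feasibility and convergence to an interior point are then assumed.

**Theorem 2.** Let Assumptions 1–6 hold, let the controller be designed with $w_{max}>0$, and connect it to an arbitrary plant. Suppose that $\hat\chi_k\in\hat{\mathcal I}$ and the FHOCP is feasible for all large $k$, and that $\hat d_k$ converges to an interior point of $\mathcal D$. Then $y_k\to y^0_\infty$.

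*Proof:* See Appendix E.

## IV. Example

A single network shows that property 2 can fail without the uniform margin or without either sign condition. Take $n=3$, $m=p=N=u_{max}=1$ and

$$z_{\rm f}=z_{\rm i}=z_{\rm o}=0,\qquad z_{\rm c}=[u\ \ \ 0\ \ \ 1+h_{(2)}]^\top,\qquad g(x)=h_{(1)},\qquad A_\delta=\begin{bmatrix}1/2&1/2\\1/4&1/4\end{bmatrix}.$$

Let $\mathcal Y^0=[y_{min},y_{max}]=[-0.2,0.2]$, $d_{max}=0.01$, $w_{max}=0$ and $d\equiv0$. All gains are zero except $L_{\rm d}=l\in(0,1)$. The equilibria have $\bar c=(\tanh\bar u,0,\tanh1)$, and Assumptions 1–4 hold. For $Q_{\rm o}\succeq I$ one has $L_{max}\le\sqrt2\,l$. The failures below occur for every $l$, so no choice of thresholds prevents them.

The row $\eta=[1\ \ {-2}]$ satisfies $\eta A_\delta=0$, and any two states produced by the cell satisfy

$$\eta\langle x-x'\rangle=\|c-c'\|-\|\tanh c-\tanh c'\|.$$

Let $\epsilon>0$ be small. In the first and third cases the estimate is exact and $\hat e\equiv0$.

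*Vanishing margin.* The set-point $y^0_k=0.18-\epsilon4^{-k}$ has arbitrarily small increments and gives $\alpha_k=\epsilon4^{-k}/c_{\rm f}>0$. Start at the target, with $c_{(2)}$ changed to a nonzero value small enough for feasibility. This coordinate decays like $2^{-k}$ whatever the input, so the terminal constraint eventually fails.

*Negative entry in $P_{\rm o}$.* Let $H=[\eta\ \ 0]^\top[\eta\ \ 0]$. Replacing $Q_{\rm o}=I$ by $I+MH$, with $M>0$, adds $MH$ to $P_{\rm o}$. Let $y^0\equiv0$ and start the observer at the target. Start the plant there too, except that $c_{(1)}=2\epsilon$ and $h_{(1)}=\epsilon$. Then $\hat e_0:=V_{\rm o}(e_0)=O(\epsilon)$ uniformly in $M$ and $l$, and the FHOCP is feasible with optimal input $0$. For large $M$,

$$V_{\rm o}(e_1)\ge\sqrt M(\epsilon-\tanh\epsilon)>\hat e_0\ge\hat e_1,$$

so the state leaves $\mathcal X^{MPC}$.

*Negative entry in $P_{\rm f}$.* Add $\epsilon^{-5}\eta^\top\eta$ to an admissible $P_{\rm f}$. The Lyapunov inequality is preserved and $c_{\rm f}$ stays between positive constants. Let $y^0\equiv0$ and start at the target, except that $c_{(2)}=2\epsilon$. At time $0$ the input $0$ gives $\eta\langle x_1-\bar x\rangle=\epsilon-\tanh\epsilon$, so $T^2=O(\epsilon)$ and the FHOCP is feasible. Two steps later, whatever the inputs, $c_{(3)}$ exceeds its target by an amount of order $\epsilon$, in a region where the slope of $\tanh$ is bounded away from $1$. Hence $\|c-\bar c\|^2-\|\tanh c-\tanh\bar c\|^2$ is at least a fixed multiple of $\epsilon^2$, and so is $\eta\langle x_2-\bar x\rangle$. At time $1$, $T^2$ is therefore at least of order $1/\epsilon$ and the FHOCP is infeasible.

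## V. Conclusion

Under Assumptions 1–6, the main theorem of [8] has been derived from one identity for the cell, one perturbed shift of the optimal input and one subsequence argument. The threshold $\varepsilon$ is expressed through a modulus of continuity. This is enough for the theorem, but a numerical certificate would still require an estimate of that modulus, just as [8] requires a numerical estimate of the sensitivity of the target.

## Appendix: Proofs

### A. Proof of Lemma 1

If $u\in\mathcal U$ and $\|h\|_\infty\le1$, the four gates of the model are bounded entrywise by the numbers $\bar\sigma^\star$. Since $\bar\sigma^{\rm f}t+\bar\sigma^{\rm i}\bar\sigma^{\rm c}\le t$ for $t\ge r$, the set $\mathcal X_t$ is invariant. In the observer,

$$z_\star=W_\star u+(U_\star-L_\star W_{\rm y})\hat h+b_\star+L_\star W_{\rm y}h+L_\star e_d,$$

so its sigmoid gates are bounded by $\hat\sigma^\star$, and $\hat{\mathcal I}$ is invariant for the same reason. The triangle inequality gives $\hat\sigma^\star\ge\bar\sigma^\star$, hence $\hat r\ge r$.

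Consider two evaluations of (5), and let $\Delta$ denote the unprimed value minus the primed one. Then

$$\begin{aligned}\Delta c^+&=\sigma(z'_{\rm f})\circ\Delta c+c\circ\Delta\sigma(z_{\rm f})+\sigma(z_{\rm i})\circ\Delta\tanh z_{\rm c}+\tanh z'_{\rm c}\circ\Delta\sigma(z_{\rm i}),\\ \Delta h^+&=\sigma(z'_{\rm o})\circ\Delta\tanh c^++\tanh c^+\circ\Delta\sigma(z_{\rm o}).\end{aligned}$$

Take norms term by term, using $\|a\circ b\|\le\|a\|_\infty\|b\|$ and the Lipschitz constants $1/4$ of $\sigma$ and $1$ of $\tanh$. This produces the two rows of (6) in each of the following cases.

| Unprimed | Primed | $\Delta z_\star$ | Bound on entries of $c,c^+$ | Matrix |
|---|---|---|---|---|
| model at $x$ | model at $x'$ | $U_\star(h-h')$ | $t$ | $A(t)$ |
| plant | observer | $(U_\star-L_\star W_{\rm y})e_h-L_\star e_d$ | $r$ | $A_{\rm d}$ |
| observer | model at $\hat x$ | $L_\star W_{\rm y}e_h+L_\star e_d$ | $\hat r$ | $L$ |

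In the last case the first and third terms of $\Delta c^+$ vanish.

Finally, sat is nonexpansive and fixes both $d^+$ and $\hat d$. Therefore

$$\|e_d^+\|\le\|(I-L_{\rm d})e_d-L_{\rm d}W_{\rm y}e_h+w\|,\qquad\|\hat d^+-\hat d\|\le\|L_{\rm d}W_{\rm y}e_h+L_{\rm d}e_d\|,$$

which gives the third rows of $A_{\rm d}$ and $L$. □

### B. Proof of Lemma 2

Let $\kappa=\|[0\ 1]P_{\rm s}^{-1/2}\|$, so that $c_{{\rm s}(j)}=\kappa\|W_{{\rm y}(j*)}\|$. By Lemma 1(a) it suffices to find $t_0>r$ such that

$$\|[0\ 1]A(t_0)^i\|\le\kappa\rho_{\rm s}^ic_{\rm s,u},\qquad0\le i<N.$$

Put $v=([0\ 1]A_\delta^i)^\top$ and $v'=A_\delta^iv$. By (1) and (2),

$$\|v\|^2=v'_{(2)}\le\kappa\|v'\|_{P_{\rm s}}\le\kappa\rho_{\rm s}^i\|v\|_{P_{\rm s}}\le\kappa\rho_{\rm s}^ic_{\rm s,u}\|v\|.$$

This settles $i=0$, where $t_0$ plays no role. For $i\ge1$ it is enough, by continuity of $A(t)$, to show that the chain is strict.

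The first column of $A_\delta$ is positive, so $v$ and $v'$ are nonnegative with positive first entries. If $P_{{\rm s}(12)}\ge0$, the first inequality is strict, because equality would require $(P_{\rm s}v')_{(1)}=0$. If $P_{{\rm s}(12)}<0$, the last one is strict, because a leading eigenvector of $P_{\rm s}$ then has entries of opposite signs. □

### C. Proof of Theorem 1

After two preliminary steps, the four properties are proved in order.

**Terminal inequalities.** Every target has $\|\bar h\|_\infty\le1$ and $\|\bar c\|_\infty\le\bar\sigma^{\rm f}\|\bar c\|_\infty+\bar\sigma^{\rm i}\bar\sigma^{\rm c}$, so $\bar x\in\mathcal X_r$. Let $\rho_{\rm f}=\sqrt{1-q/\lambda_{max}(P_{\rm f})}<1$. For $\|h\|_\infty\le1$, Lemma 1(a), implication (3) and the choice of $P_{\rm f}$ give

$$V_{\rm f}(f(x,\bar u),\bar x)^2\le V_{\rm f}(x,\bar x)^2-q\|x-\bar x\|^2\le\rho_{\rm f}^2V_{\rm f}(x,\bar x)^2. \tag{12}$$

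By (8) and (1), $|g(x)-y^0_k|\le d_{max}\mathbf 1+V_{\rm f}(x,\bar x_k)c_{\rm f}$. Hence (10) gives

$$s(g(x))\ge\tau_N(\tilde e_k)+\big(\alpha_k-V_{\rm f}(x,\bar x_k)\big)c_{\rm f}. \tag{13}$$

**Choice of the thresholds.** The map $(y^0,\hat d)\mapsto(\bar x,\bar u)$ has a closed graph and takes values in the compact set $\mathcal X_r\times\mathcal U$, so it is continuous. Thus $J$ and $T$ are continuous on the compact set $\mathcal X_{t_0}\times\mathcal D\times\mathcal Y^0\times\mathcal U^N$. Let $\omega\in\mathcal K_\infty$ be a common modulus of continuity. It does not depend on the observer.

Put $D=2\sqrt{n+p\,d_{max}^2}$ and $\underline c=\min_jc_{{\rm f}(j)}$. Choose $\varepsilon>0$ such that

$$\omega((D+1)\varepsilon)+\varepsilon/\underline c\le(1-\rho_{\rm f})\underline\alpha \tag{14}$$

and such that $\|L\|\le\varepsilon$ implies $\hat r\le t_0$. The latter is possible because $r\|L_{\rm f}\|+\bar\sigma^{\rm c}\|L_{\rm i}\|\le4L_{(13)}$, and $\hat r\to r$ as $L_{\rm f},L_{\rm i}\to0$.

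Since $\|L\|\le L_{max}\sqrt{\lambda_{max}(P_{\rm o})}$, the thresholds

$$\bar L_{max}=\varepsilon/\sqrt{\lambda_{max}(P_{\rm o})},\qquad\bar L_{\rm d}=\Delta y^0_{max}=\varepsilon$$

imply (11). From now on assume (11), and let $(\psi_k,d_k,y_k^0)\in\mathcal X^{MPC}$.

**Part 1: Constraints.** The input lies in $\mathcal U$ by construction. By (1),

$$|y_k-g(\hat x_k)|\le|\hat d_k|+|W_{\rm y}e_{h,k}+e_{d,k}|\le d_{max}\mathbf 1+V_{\rm o}(e_k)c_{\rm o}\le\tau_0(\hat e_k)\le s(g(\hat x_k)).$$

Therefore $s(y_k)\ge0$.

**Part 2: Recursive feasibility.** Lemma 1 gives $x_{k+1}\in\mathcal X_r$ and $\hat\chi_{k+1}\in\hat{\mathcal I}$. Together with (1)–(3) it also gives

$$V_{\rm o}(e_{k+1})\le\rho_{\rm o}V_{\rm o}(e_k)+\sqrt{P_{{\rm o}(33)}}\,\|w_k\|\le\hat e_{k+1},\qquad\|\nu_k\|\le L_{max}V_{\rm o}(e_k). \tag{15}$$

Moreover $\|\nu_k\|\le D\varepsilon$, because the first column of $L$ is zero and $\|(e_h,e_d)\|\le D$.

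Let $u_i^*,x_i^*$ be the optimal inputs and states at time $k$, and define

$$\mathbf v=(u_1^*,\dots,u_{N-1}^*,\bar u_k),\qquad\theta_k^+=(x_1^*,\hat d_k,y_k^0).$$

The parameter $\theta_k^+$ retains the old target, and from it $\mathbf v$ generates $x_1^*,\dots,x_N^*,f(x_N^*,\bar u_k)$. So (12) gives

$$T(\theta_k^+,\mathbf v)\le\rho_{\rm f}\alpha_k,\qquad J(\theta_k^+,\mathbf v)\le J_k-\|\hat x_k-\bar x_k\|_Q^2.$$

The actual parameter $\theta_{k+1}$ differs from $\theta_k^+$ by at most

$$\delta_k:=\|\nu_k\|+\|y^0_{k+1}-y^0_k\|\le(D+1)\varepsilon.$$

By (14), (10) and $\tilde e_{k+1}\le\tilde e_k$, the terminal constraint holds:

$$T(\theta_{k+1},\mathbf v)\le\rho_{\rm f}\alpha_k+\omega(\delta_k)\le\alpha_k-\|y^0_{k+1}-y^0_k\|/\underline c\le\alpha_{k+1}. \tag{16}$$

Let $x_i'$ be the prediction from $\hat x_{k+1}$ under $\mathbf v$. Lemma 2 and (15) yield

$$|g(x_i')-g(x^*_{i+1})|\le\rho_{\rm s}^ic_{\rm s,u}L_{max}\hat e_k\,c_{\rm s},\qquad0\le i<N. \tag{17}$$

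Also $s(g(x^*_{i+1}))\ge\tau_{i+1}(\hat e_k)$, by feasibility when $i+1<N$ and by (13) when $i+1=N$. Subtracting (17) and using (9) gives $s(g(x_i'))\ge\tau_i(\hat e_{k+1})$.

Thus $\mathbf v$ is feasible at time $k+1$. This proves property 2, and it also shows that

$$J_{k+1}\le J_k-\|\hat x_k-\bar x_k\|_Q^2+\omega(\delta_k). \tag{18}$$

**Part 3: ISpS.** The invariant set $\mathcal X^{MPC}$ is bounded, since $x$ and $\hat\chi$ range over compact sets and $0\le\hat e\,c_{\rm o}\le s(g(\hat x))$. For any centre $\psi^\circ$, inequality (4) therefore holds with $c=1+\sup\|\psi-\psi^\circ\|$, the supremum being taken over that set.

**Part 4: Convergence.** Write $\zeta_k=(\hat x_k-\bar x_k,\hat e_k-\bar e_\infty)$. There is $\mu>0$, independent of $k$, such that

$$\|\zeta_k\|\le\mu\ \Rightarrow\ J_k\le V_{\rm f}(\hat x_k,\bar x_k)^2. \tag{19}$$

To see this, apply the constant input $\bar u_k$. By (12), its cost telescopes to at most $V_{\rm f}(\hat x_k,\bar x_k)^2$, and for small $\mu$ every predicted state has $V_{\rm f}(x_i,\bar x_k)\le\underline\alpha/2$. The terminal constraint then holds, and (13) gives

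$$s(g(x_i))\ge\tau_N(\bar e_\infty)+\tfrac12\underline\alpha\,c_{\rm f}\ge\tau_i(\bar e_\infty)+\tfrac12\underline\alpha\,c_{\rm f}\ge\tau_i(\hat e_k).$$

The middle step is (9) at the fixed point $\bar e_\infty$, and the last step holds for small $\mu$. The constant input is thus feasible, which proves (19).

Now let $d_k\to\bar d_\infty$. Then $w_k\to0$, so (15) gives $e_k\to0$ and $\nu_k\to0$. Hence $\delta_k\to0$.

Let $\bar J=\limsup J_k$, which is finite, and choose a sequence of instants $k$ along which $J_{k+1}\to\bar J$. Along these instants, (18) gives

$$\limsup\|\hat x_k-\bar x_k\|_Q^2\le\bar J-\bar J=0.$$

So $\zeta_k\to0$ along them. Then $J_k\to0$ along them by (19), and $J_{k+1}\to0$ by (18). Therefore $\bar J=0$.

Since $\|\hat x_k-\bar x_k\|_Q^2\le J_k$, the whole sequence $\hat x_k-\bar x_k$ tends to zero. Finally, $e_k\to0$ gives $x_k-\hat x_k\to0$ and $\hat d_k\to\bar d_\infty$, and continuity of the target gives $\bar x_k\to\bar x_\infty$. □

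### D. Proof of Proposition 1

(a) It must be shown that small $L_{max}$ and $\|L_{\rm d}\|$ force $\|L\|\le\varepsilon$. Suppose instead that a sequence of gains satisfies Assumption 3 with $L_{max}\to0$, $L_{\rm d}\to0$ and $\|L\|>\varepsilon$. The gains are bounded, because $A_{{\rm d}(22)}\le\rho(A_{\rm d})<1$ and $W_{\rm y}$ has full row rank.

Let $v$ be a unit, possibly complex, eigenvector of $A_{\rm d}$ for an eigenvalue $\lambda$ of least modulus. Pass to a subsequence on which the gains, $\lambda$ and $v$ converge. In the limit, the last row of $A_{\rm d}$ is $[0\ 0\ 1]$ and

$$0\le\det A_{\rm d}\le\hat\sigma^{\rm f}A_{{\rm d}(22)}<1.$$

The limits therefore satisfy $|\lambda|<1$ and $v_{(3)}=0$, and then $v_{(2)}\ne0$ because $A_{{\rm d}(21)}>0$.

Along the subsequence, the Lyapunov equation gives

$$\|Lv\|\le L_{max}\|v\|_{P_{\rm o}}=L_{max}\|v\|_{Q_{\rm o}}\big/\sqrt{1-|\lambda|^2}\to0.$$

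So the second column of $L$ tends to zero. Since $W_{\rm y}$ has full row rank, all the gains tend to zero, contradicting $\|L\|>\varepsilon$.

(b) Put $S_k=J_k+(\hat e_k-\bar e_\infty)^2$ and $c_1=\min\{\lambda_{min}(Q),1-\rho_{\rm o}^2\}$. By (19) and the boundedness of $S_k$ on $\mathcal X^{MPC}$, there is $c_2>c_1$ with $c_1\|\zeta_k\|^2\le S_k\le c_2\|\zeta_k\|^2$. Then (18) gives

$$S_{k+1}\le(1-c_1/c_2)S_k+\omega(2\varepsilon\|e_k\|)+\omega(2\|y^0_{k+1}-y^0_k\|).$$

Iterating and taking square roots proves the estimate. □

### E. Proof of Theorem 2

For large $k$ the saturation is inactive, so $L_{\rm d}(y_k-\hat y_k)=\hat d_{k+1}-\hat d_k\to0$. The gain $L_{\rm d}$ is invertible, because $\|I-L_{\rm d}\|=A_{{\rm d}(33)}\le\rho(A_{\rm d})<1$. Hence $y_k-\hat y_k\to0$, and so $\nu_k\to0$ and $\delta_k\to0$.

Take $\omega$ on $\mathcal X_{\hat r}$ in place of $\mathcal X_{t_0}$. Then (16) holds for large $k$. So does (17): its left side tends to zero by uniform continuity, while its right side has a positive limit because $A_\delta\ne0$, $L_{\rm d}\ne0$ and $w_{max}>0$.

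Thus (18) holds for large $k$, and the argument of Part 4 gives $\hat x_k-\bar x_k\to0$. By (8),

$$y_k-y_k^0=(y_k-\hat y_k)+g(\hat x_k)-g(\bar x_k)\to0.\qquad\square$$
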